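# Identification and estimation of the evolutionary wavelet spectrum from filtered data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be learnt about the evolutionary wavelet spectrum when a locally stationary wavelet process is recorded through a time-invariant linear filter. The filter may be unknown, and it may remove every frequency outside a narrow band. The wavelet is assumed known, real, orthonormal and compactly supported. We show that the local autocovariance of the output determines the gain of the filter and the spectrum at all scales, up to one constant factor, if and only if the spectrum is not the product of a function of time and a function of scale.

For estimation we consider Gaussian processes built from Daubechies wavelets, spectra whose size and Lipschitz constant at scale $j$ are $O(2^{-j})$, and filters with a finite first absolute moment. If the filter is known and removes a neighbourhood of frequency zero, the pointwise minimax squared error for $2^jS_j(z)$ from $T$ observations has exact order $\min\{1,(2^{\beta j}/T)^{2/3}\}$. The exponent $\beta$ depends only on the wavelet. If the filter is unknown, we estimate the suitably normalized spectrum at two times where its shapes differ. The estimator is consistent at each fixed scale, and for every Daubechies wavelet other than Haar its squared error is still $O(T^{-2/3})$.

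## 1 Introduction

This article studies the effect of linear filtering on the locally stationary wavelet (LSW) processes of von Sachs, Nason and Kroisandt [12]. Their model describes a non-stationary series by its power at each time and scale, the evolutionary wavelet spectrum (EWS). They propose to treat scale as a notion in its own right, and not as inverse frequency.

Filtering puts this proposal to a test. Most series reach the analyst through a sensor, an amplifier or a detrending step. If scale were inverse frequency, a filter would erase the scales outside its pass band, and an unknown gain would be confounded with the remaining ones. Our question is: *how much of the EWS survives a filter, and must the filter be known?*

For compactly supported wavelets, every scale survives every non-zero filter. If the wavelet is known and the shape of the spectrum changes over time, an unknown filter costs only one multiplicative constant.

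The rest of Section 1 recalls the Fourier situation and reviews earlier work. Section 2 fixes notation and explains the mechanism on two examples. Section 3 contains the identification results. Section 4 inverts the inner product matrix of the Daubechies autocorrelation wavelets on an arbitrary frequency band, and Section 5 treats estimation. The proofs are collected in an Appendix.

### 1.1 Filters and evolutionary Fourier spectra

A filter with power gain $\eta(\omega)$ turns an evolutionary Fourier spectrum $f(z,\omega)$, in the sense of Dahlhaus [2], into $\eta(\omega)f(z,\omega)$. Nothing is then known about $f$ where $\eta$ vanishes. Elsewhere, any smooth positive function of $\omega$ can be moved from one factor to the other, however $f$ varies in time.

LSW processes built from Shannon wavelets behave in the same way. Each scale occupies one octave, and a gain which is constant on octaves can be absorbed into the EWS. The results below therefore depend on the choice of compactly supported wavelets.

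### 1.2 Related work

For unfiltered data, the EWS is determined by the local autocovariance ([12], Corollary 4.15, and [7]). Bounded invertibility of the inner product matrix $A$ of the autocorrelation wavelets is proved for Haar wavelets in [12] and also for Shannon wavelets in [7]. For Daubechies wavelets see Cardinali and Nason [1]. Van Bellegem and von Sachs [10] study pointwise adaptive estimation.

The closest work is that of McGonigle, Killick and Nunes [6], who estimate the EWS after differencing. For first differences they prove bounded invertibility of a rescaled inner product matrix for Haar and Shannon wavelets, and derive upper bounds on the risk. Their filters are known and have only finitely many zeros, so no band of frequencies is lost.

The use of non-stationarity to identify a channel comes from signal processing. Hopgood and Rayner [5] treat parametric autoregressive sources and channels, and Rahbar, Reilly and Manton [8] treat multichannel systems of finite length. Our estimating equation for an unknown filter is the cross-relation of Xu, Liu, Tong and Kailath [13], with two times in place of two sensors. Here the filter is nonparametric and the spectrum may have infinitely many active scales.

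Theorems 3.1(a) and 4.2 are modelled on Zygmund's theorems for lacunary series ([14], Chapter V, §6), and for Haar wavelets they are close relatives of those theorems. The exponent $\beta$ is of the kind studied by Eirola [4] and Villemoes [11] in the regularity theory of refinable functions.

## 2 The main ingredients

### 2.1 Preliminaries

We number scales $j=1,2,\dots$ from fine to coarse, so our $j$ is the $-j$ of [12]. Integrals over frequency are taken on the circle with respect to $d\omega/2\pi$, and $\|\cdot\|$ is the $L^2$ norm. We write $\asymp$ for equality up to positive constant factors.

Let $m_0$ be the low-pass transfer function of a real, compactly supported orthonormal wavelet. Put
$$p=|m_0|^2,\qquad q=1-p=p(\cdot+\pi),\qquad P_j(\omega)=\prod_{i=0}^{j-1}p(2^i\omega),\qquad P_0=1 .$$
Then $p$ is a trigonometric polynomial of odd degree $D$, with $p(0)=1$, and $\int P_j=2^{-j}$.

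The discrete wavelet $\psi_j$ is a unit vector supported in $\{0,\dots,D(2^j-1)\}$. By equation (55) of [12], its autocorrelation $\Psi_j$ has Fourier transform
$$\widehat\Psi_j=2^j(P_{j-1}-P_j).\tag{1}$$
For a real sequence $S\in\ell^1$ define
$$f_S=\sum_{j\ge1}S_j\widehat\Psi_j ,$$
which converges in $L^1$. By (1), the sequence $S_j=2^{-j}$ gives $f_S=1$, the spectral density of white noise.

We use the LSW model in the form
$$X_{t,T}=\sum_{j\ge1}\sum_{k\in\mathbb Z}S_j(k/T)^{1/2}\,\psi_j(t-k)\,\xi_{jk}.\tag{2}$$
The $\xi_{jk}$ are orthonormal with mean zero. The $S_j$ are continuous and non-negative on $\mathbb R$, with $\sum_j\sup_zS_j(z)<\infty$. Unlike [12], we keep all scales and locations and take the amplitudes to be exactly $S_j(k/T)^{1/2}$. The local autocovariance is the same.

We observe
$$Y_{t,T}=\sum_u\gamma_uX_{t-u,T},\qquad t=0,\dots,T-1,$$
where $\gamma\in\ell^1$ is real and non-zero, with gain $\eta=|\widehat\gamma|^2$. By dominated convergence,
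$$\operatorname{cov}\big(Y_{[zT],T},Y_{[zT]+\tau,T}\big)\to\int\eta(\omega)f_{S(z)}(\omega)e^{i\omega\tau}.$$
Knowing the local autocovariance of $Y$ thus amounts to knowing $\eta f_{S(z)}$ for each $z\in(0,1)$.

### 2.2 A motivating example: coarse scales at high frequencies

For Haar wavelets,
$$\widehat\Psi_j(\omega)=2^{2-j}\,\frac{\sin^4(2^{j-2}\omega)}{\sin^2(\omega/2)} .$$
Most of the mass lies at frequencies of order $2^{-j}$. On any other band, however, scale $j$ leaves a small ripple whose period in $\omega$ is of order $2^{-j}$. Different scales leave ripples of different periods, and so they can be told apart.

For longer wavelets the ripples are multiplied together, as (1) shows. We shall separate them by an exact demodulation identity, Lemma 6.5.

### 2.3 An unknown filter: a second example

Suppose that only Haar scale 1 is active at time $z_1$ and only scale 2 at time $z_2$, each with unit power. This happens in the concatenated moving averages of [12], Section 2.4. The ratio of the two observed local spectra is $8\cos^4(\omega/2)$ on the pass band, whatever the filter.

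Any other explanation $S'(z_1)=x$, $S'(z_2)=y$ must satisfy
$$f_{S(z_1)}f_y=f_xf_{S(z_2)}\tag{3}$$
on the pass band. This is a linear relation among the products $\widehat\Psi_l\widehat\Psi_m$, $l\le m$. Their degrees $D(2^l+2^m-2)$ are all different, so no non-trivial finite relation exists.

With infinitely many scales there is no highest degree, and the functions in (3) need not be analytic. The next section shows that the conclusion nevertheless holds.

## 3 Theoretical foundations: identification

In this section the wavelet is any one satisfying the assumptions of Section 2.1.

**Theorem 3.1** *Let $S,U,S',U'\in\ell^1$ be real sequences.*

*(a) If $f_S$ vanishes on a set of positive measure, then $S=0$.*

*(b) If $S$ and $U$ are linearly independent and $f_Sf_{U'}=f_{S'}f_U$ on a set of positive measure, then $(S',U')=c\,(S,U)$ for some $c\in\mathbb R$.*

Part (a) shows that a known non-zero filter hides no scale. Part (b) deals with unknown filters.

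**Definition 3.2** A *gain* is a bounded, even, measurable function $\eta\ge0$ which is not almost everywhere zero. A *spectrum* is a map $z\mapsto S(z)$ from $(0,1)$ to the non-negative sequences in $\ell^1$, not identically zero. It is *separable* if $S_j(z)=u(z)V_j$ for some function $u$ and sequence $V$.

**Theorem 3.3** *Let $\eta$ be a gain and $S$ a spectrum. Consider the gains $\eta'$ and spectra $S'$, for the same wavelet, such that*
$$\eta'f_{S'(z)}=\eta f_{S(z)}\quad\text{a.e., for every }z\in(0,1).\tag{4}$$

*(a) If $S$ is not separable, every solution has the form $S'=cS$, $\eta'=\eta/c$, with $c>0$.*

*(b) If $S$ is separable, there are solutions for which $S'$ is not a multiple of $S$.*

Stationary noise with an arbitrary unknown spectral density can also be admitted. It hides at most a time-constant part of the spectrum.

**Corollary 3.4** *Suppose that the sequences $S(z)$ do not all lie on one affine line. Suppose also that $\eta'f_{S'(z)}+\nu'=\eta f_{S(z)}+\nu$ a.e. for every $z$, where $\nu,\nu'\in L^1$. Then for some $c>0$ we have $\eta'=\eta/c$ and*
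$$S'(z)-S'(z_0)=c\,\{S(z)-S(z_0)\}\quad\text{for all }z,z_0 .$$

**Remark 3.5** Theorem 3.3 is possible because the LSW class is not closed under filtering. Remark 4.17 of [12], repeated in [7] and [10], asserts that the class contains every stationary process with absolutely summable autocovariance. This cannot hold as stated. By Theorem 3.1(a), a smooth non-zero spectral density which vanishes on an interval is not of the form $f_S$, even with signed $S$.

## 4 The inner product matrix of a frequency band

From now on the wavelet is a Daubechies wavelet with $N\ge1$ vanishing moments, of any phase. Thus $D=2N-1$ and ([3], Section 6.1)
$$p(\omega)=\cos^{2N}(\omega/2)\,Q(\omega),\qquad Q(\omega)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(\omega/2).$$
Write $\sigma(\omega)=\sin^{2N}(\omega/2)$ and $Q_j(\omega)=\prod_{i<j}Q(2^i\omega)$.

**Definition 4.1** A *band* is a closed interval $E\subset(0,\pi]$ of positive length. Its inner product matrix is $A^E_{jl}=\int_E\widehat\Psi_j\widehat\Psi_l$. Put
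$$\mu=\lim_{j\to\infty}\Big(\int Q_j^2\Big)^{1/j},\qquad \beta=4N-\log_2\mu .$$

Lemma 6.3 shows that the limit exists and that $\beta\ge4$. The next result is the analogue of Theorem 4.13 of [12] for a band.

**Theorem 4.2** *For every band $E$ there are constants $c,C>0$ such that, for all real $S\in\ell^1$ and all $j\ge1$,*
$$\int_Ef_S^2\ \ge\ c\sum_{l\ge1}2^{(2-\beta)l}S_l^2,\qquad A^E_{jj}\le C\,2^{(2-\beta)j}.$$
*In particular, when $A^E$ is rescaled to have unit diagonal, the smallest eigenvalues of its finite sections are bounded away from zero.*

The Riesz representation theorem in $L^2(E)$ now gives a band version of the inversion formula (25) of [12].

**Corollary 4.3** *There are real functions $\kappa_j$ supported in $E$, with $\|\kappa_j\|^2\le C2^{\beta j}$, such that $2^jS_j=\int f_S\kappa_j$ for every $S\in\ell^1$.*

**Remark 4.4** The band affects only the constants. For Haar wavelets $Q=1$ and $\beta=4$. For $N=2$, multiplication by $Q^2$ followed by dyadic decimation acts on the Fourier coefficients of even polynomials of degree one through the matrix
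$$\begin{pmatrix}9/2&-4\\ 1/4&-2\end{pmatrix}.$$
Hence $\mu=(5+3\sqrt{17})/4$ and $\beta\approx5.88$.

In general $\beta=2s+1$, where $s$ is the critical $L^2$ Sobolev exponent of the autocorrelation of the scaling function $\phi$. This follows from Lemma 6.3 with $E=[\pi/2,\pi]$, since $|\widehat\phi(2^j\omega)|^2=P_j(\omega)|\widehat\phi(\omega)|^2$ and $\widehat\phi$ has no zero in that band.

## 5 Estimation

In this section the $\xi_{jk}$ are independent standard Gaussian variables, and the non-zero filter satisfies
$$\sum_u(1+|u|)\,|\gamma_u|<\infty .\tag{5}$$
Smooth band-pass filters satisfy (5), however narrow they are.

Fix $K\ge2$. Let $\mathcal S(K)$ be the class of spectra with
$$0\le 2^jS_j(z)\le K,\qquad 2^j|S_j(z)-S_j(z')|\le K|z-z'|\qquad(j\ge1;\ z,z'\in\mathbb R).$$
The first bound is condition (20) of [12]. We measure errors in $2^jS_j$, that is, relative to the spectrum of white noise.

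For $z\in(0,1)$ and $1\le n\le T$, choose a set $\mathcal T$ of $n$ consecutive observation times containing $[zT]$, and put
$$I_{z,n}(\omega)=\frac1n\Big|\sum_{t\in\mathcal T}Y_{t,T}\,e^{-i\omega t}\Big|^2 .$$

### 5.1 A known filter

**Theorem 5.1** *Let $\gamma$ be known, let $z\in(0,1)$, and put*
$$R_{j,T}=\inf_{\widehat S}\ \sup_{S\in\mathcal S(K)}\mathbb E\big\{2^j\widehat S-2^jS_j(z)\big\}^2,\qquad r_{j,T}=\min\big\{1,(2^{\beta j}/T)^{2/3}\big\},$$
*where the infimum is over all estimators.*

*(a) $R_{j,T}\le C\,r_{j,T}$.*

*(b) If $\eta$ vanishes in a neighbourhood of frequency zero, then $R_{j,T}\ge c\,r_{j,T}$.*

*The constants $c,C>0$ depend only on $N$, $K$ and $\gamma$.*

When $2^{\beta j}\le T$, the bound in (a) is attained by
$$2^j\widehat S=\int_EI_{z,n}\,\kappa_j/\eta,\qquad n=\big\lceil(2^{\beta j}T^2)^{1/3}\big\rceil,\tag{6}$$
where $E$ is any band on which $\eta>0$.

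In case (b), therefore, $2^jS_j(z)$ can be estimated with uniformly vanishing risk exactly when $2^{\beta j}=o(T)$. Of the $\log_2T$ scales in the record, a fraction $1/\beta$ can be recovered from any fixed band. For Haar wavelets this is one quarter.

### 5.2 An unknown filter

Let $z_1,z_2\in(0,1)$ be times at which $S(z_1)$ and $S(z_2)$ are linearly independent. To fix the free constant in Theorem 3.3, choose a scale $j_*$ which is active at $z_1$ and normalize by $2^{j_*}S_{j_*}(z_1)=1$. Let $\Theta$ be the set of pairs of sequences $(x,y)$ with
$$0\le 2^jx_j\le K,\qquad 0\le 2^jy_j\le K\quad(j\ge1),\qquad 2^{j_*}x_{j_*}=1 .$$

For a function $F$ with Fourier coefficients $\widehat F(\tau)$, write $\|F\|_{-1}^2=\sum_\tau|\widehat F(\tau)|^2/(1+\tau^2)$. Put $n=\lceil T^{2/3}\rceil$. Following (3), let $(\widehat x,\widehat y)$ be a measurable minimizer over $\Theta$ of
$$\widehat\Lambda(x,y)=\big\|\sigma\,(I_{z_1,n}f_y-f_xI_{z_2,n})\big\|_{-1}.$$
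This is a convex problem. It uses no information about the filter, including the position of its pass band.

**Theorem 5.2** *Let the normalized spectrum $S$ belong to $\mathcal S(K)$, with $S(z_1)$ and $S(z_2)$ linearly independent. Let $\gamma\ne0$ satisfy (5). For each fixed $j$, as $T\to\infty$,*
$$\mathbb E\{\widehat x_j-S_j(z_1)\}^2+\mathbb E\{\widehat y_j-S_j(z_2)\}^2=\begin{cases}O(T^{-2/3}),&N\ge2,\\ o(1),&N=1.\end{cases}$$

**Remark 5.3** For $N\ge2$ this is the rate of Theorem 5.1 at a fixed scale. The constant depends on $S$, $\gamma$ and $j$, and no uniformity is claimed. For Haar wavelets we prove only consistency, because Lemma 6.4(b) uses a non-real zero of $p$. All our results take the model and its wavelet to be exact, and we do not address misspecification.

## 6 Appendix: Proofs

Summation by parts in (1) gives
$$f_S=F_b:=\sum_{j\ge0}b_jP_j,\qquad b_j=2^{j+1}S_{j+1}-2^jS_j,\quad S_0=0 .$$
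The map $S\mapsto b$ is a linear bijection from $\ell^1$ onto the sequences with $\sum2^{-j}|b_j|<\infty$, which we call *admissible*. Its inverse is $2^jS_j=\sum_{l<j}b_l$.

Since $P_{n+j}(\omega)=P_n(\omega)P_j(2^n\omega)$, we have almost everywhere
$$F_b(\omega)=\sum_{j<n}b_jP_j(\omega)+P_n(\omega)\,F_{b^{(n)}}(2^n\omega),\qquad b^{(n)}=(b_{n+j})_{j\ge0}.\tag{7}$$

Let $\mathcal R$ be the field of rational functions of $e^{i\omega}$. Let $\mathcal R_n$ be the subfield of those with period $\theta_n=2\pi/2^n$. The first lemma is Casorati's classical criterion, in the form we need.

**Lemma 6.1** *Let $u_1,\dots,u_r$ be real trigonometric polynomials, and put $U_k(\omega)=(u_i(\omega+k\theta_n))_{i\le r}$.*

*(a) For all but finitely many $\omega$, every $U_k(\omega)$ is a linear combination of $U_0(\omega),\dots,U_{r-1}(\omega)$.*

*(b) There is an operator $\mathcal CF(\omega)=\sum_{k=0}^rw_k(\omega)F(\omega+k\theta_n)$, with real trigonometric polynomials $w_k$, whose kernel in $\mathcal R$ is $\sum_iu_i\mathcal R_n$. It annihilates $u_ih$ for every function $h$ of period $\theta_n$.*

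*Proof.* (a) One of $U_0,\dots,U_r\in\mathcal R^r$ lies in the $\mathcal R$-span of its predecessors. Shifting this relation repeatedly by $\theta_n$ puts every $U_k$ in the same span. There are at most $2^n$ different vectors $U_k$, so only finitely many poles of the coefficients need be excluded.

(b) We may assume that the $u_i$ are linearly independent over $\mathcal R_n$. Let $\mathcal CF$ be the determinant with rows $(F,u_1,\dots,u_r)(\omega+k\theta_n)$, $0\le k\le r$. Then $\mathcal C(u_ih)=h\,\mathcal Cu_i=0$.

Conversely, let $F\in\mathcal R$ and $\mathcal CF=0$. As in (a), the rows for all $k\in\mathbb Z$ lie in a proper subspace of $\mathcal R^{r+1}$. Among the non-zero vectors annihilated by all rows, choose one of minimal support, with one entry equal to 1. Its shift by $\theta_n$ is also annihilated, and by minimality the two vectors coincide. Hence $F,u_1,\dots,u_r$ are dependent over $\mathcal R_n$. ∎

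**Lemma 6.2** *Let $\alpha$ be a constant and $B,\Gamma$ functions on the circle such that*
$$\alpha+p(\omega)B(2\omega)+p(\omega)^2\,\Gamma(2\omega)=0\quad\text{a.e.}$$
*Then $\Gamma=-B$ and $\alpha=-p(\omega)q(\omega)B(2\omega)$ a.e.*

*Proof.* Replacing $\omega$ by $\omega+\pi$ replaces $p$ by $q$. Subtract the two equations, divide by the non-zero polynomial $p-q$, and use $p+q=1$. This gives $\Gamma=-B$. Substitution gives the formula for $\alpha$. ∎

### Proof of Theorem 3.1

Let $F=f_S$ in (a), and $F=f_Sf_{U'}-f_{S'}f_U$ in (b). We first show that the zero set $Z$ of $F$ has full measure.

By (7), for every $n$ we can write $F=\sum_{i=1}^8u_ih_i$, with trigonometric polynomials $u_i$ and functions $h_i$ of period $\theta_n$. The number of terms does not depend on $n$. Put $Z_n=\bigcap_{k=0}^7(Z-k\theta_n)$. By Lemma 6.1(a), $Z_n+k\theta_n\subset Z$ for all $k$, up to a null set.

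Continuity of translation in $L^1$ gives $|Z\setminus Z_n|\to0$. For a fixed dyadic rotation $\vartheta$ and all large $n$ we have $|(Z+\vartheta)\setminus Z|\le|Z\setminus Z_n|$. So $Z$ is invariant under all dyadic rotations, up to null sets. All non-constant Fourier coefficients of its indicator therefore vanish. As $|Z|>0$, we conclude that $F=0$ a.e.

(a) Apply Lemma 6.2 to (7) with $n=1$, taking $\Gamma=0$. It gives $b_0=0$ and $F_{b^{(1)}}=0$. Iteration gives $b=0$.

(b) Let $b,d,b',d'$ correspond to $S,U,S',U'$, and put
$$t_{lm}=b_ld'_m+b_md'_l-b'_ld_m-b'_md_l .\tag{8}$$
By (7) with $n=1$, Lemma 6.2 applies with
$$\alpha=\tfrac12t_{00},\qquad B=\sum_{m\ge1}t_{0m}P_{m-1},\qquad \Gamma=F_{b^{(1)}}F_{d'^{(1)}}-F_{b'^{(1)}}F_{d^{(1)}} .$$
The function $B$ is integrable. The function $1/(pq)$ is not, because $q(0)=0$. Hence $\alpha=0$ and $B=\Gamma=0$.

By (a), $t_{0m}=0$ for all $m$. The equation $\Gamma=0$ has the same form as $F=0$, with shifted sequences. Induction gives $t_{lm}=0$ for all $l,m$.

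Consider the linear form $\ell_b=\sum_{l<n}b_lx_l$ in $n$ indeterminates, and likewise $\ell_d,\ell_{b'},\ell_{d'}$. The equations $t_{lm}=0$ for $l,m<n$ say that
$$\ell_b\,\ell_{d'}=\ell_{b'}\,\ell_d .\tag{9}$$
For large $n$ the forms $\ell_b$ and $\ell_d$ are independent. Unique factorization then gives $\ell_{b'}=c\,\ell_b$, and hence $\ell_{d'}=c\,\ell_d$. The constant $c$ is the same for all large $n$. ∎

### Proof of Theorem 3.3 and Corollary 3.4

(a) Choose $z_1,z_2$ with $S(z_1),S(z_2)$ independent. By (4),
$$\eta\,\big\{f_{S(z_1)}f_{S'(z_2)}-f_{S'(z_1)}f_{S(z_2)}\big\}=0 .$$
Theorem 3.1(b) gives $S'(z_1)=cS(z_1)$. By Theorem 3.1(a), $f_{S(z_1)}\ne0$ a.e., so (4) gives $\eta=c\eta'$ and $c>0$. For any $z$, the function $f_{S'(z)-cS(z)}$ now vanishes on $\{\eta'>0\}$. Hence $S'(z)=cS(z)$.

This argument does not use the signs of $S$ and $S'$. Applying it to $S(z)-S(z_0)$ and $S'(z)-S'(z_0)$ proves the corollary.

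(b) Write $S(z)=u(z)V$ with $V\ge0$. Choose $V'\in\ell^1$, not a multiple of $V$, with $V'_j\ge V_j$ for all $j$. Then $0<f_V\le f_{V'}$ a.e. So $\eta'=\eta f_V/f_{V'}$ is a gain, and it satisfies (4) with $S'(z)=u(z)V'$. ∎

### Three lemmas for Daubechies wavelets

The identity $2\cos(\omega/2)\sin(\omega/2)=\sin\omega$ gives
$$\sigma(\omega)P_j(\omega)=2^{-2Nj}\,\sigma(2^j\omega)\,Q_j(\omega).\tag{10}$$
Also $1\le Q\le\binom{2N-1}{N-1}\le2^{2N-2}$, and $\sigma P_j$ has degree at most $D2^j$. With Bernstein's inequality this gives
$$\|\sigma P_j\|_\infty\le4^{-j},\qquad \|(\sigma P_j)'\|_\infty\le D\,2^{-j}.\tag{11}$$
In particular, $F_b$ is continuous on every band when $b$ is admissible.

**Lemma 6.3** *The limit $\mu$ exists, and $\rho:=2^{-\beta}\le1/16$. For every band $E$ we have $\int_EP_j^2\asymp\rho^j$.*

*Proof.* Since $\log Q$ is Lipschitz, $Q_j$ varies by at most a fixed factor on any interval of length $\theta_j$. Thus, if $G$ is a union of intervals $[k\theta_j,(k+1)\theta_j]$ and $h\ge0$,
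$$\int_GQ_j(\omega)^2\,h(2^j\omega)\asymp\int_GQ_j^2\,\int h .\tag{12}$$
Take $G$ to be the circle and $h=Q_l^2$. This gives $\int Q_{j+l}^2\asymp\int Q_j^2\int Q_l^2$. Fekete's lemma, applied in both directions, shows that $\mu$ exists and that $\int Q_j^2\asymp\mu^j$. The bound on $Q$ gives $\rho=2^{-4N}\mu\le1/16$. The upper bound for $\int_EP_j^2$ follows from (10).

For the lower bound, choose $G=[k\theta_i,(k+1)\theta_i]\subset E$ and let $j\ge i$. Use (10), then (12) with $h=\sigma^2$, and then $Q\ge1$:
$$2^{4Nj}\int_GP_j^2\ \ge\ c\int_GQ_j^2\ \ge\ c\int_GQ_{j-i}(2^i\omega)^2=c\,2^{-i}\int Q_{j-i}^2 .$$
The finitely many $j<i$ affect only the constant. ∎

**Lemma 6.4** *Let $E$ be a band and $l,m\ge0$.*

*(a) There is a smooth $g_l$ supported in $E$ with $\int F_b\,g_l=b_l$ for all admissible $b$.*

*(b) If $N\ge2$, there is a smooth $g_{lm}$ supported in $E$ with $\int F_bF_d\,g_{lm}=b_ld_m+b_md_l$ for all admissible $b,d$.*

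*Proof.* We first note that
$$\sum_{i<n}a_iP_i\in P_n\mathcal R_n\quad\Longrightarrow\quad a_0=\dots=a_{n-1}=0 .\tag{13}$$
Indeed, suppose that $i$ is the largest index with $a_i\ne0$. The quotient of the sum by $P_n$ has a zero of order $D(2^n-2^i)$ at $e^{i\omega}=\infty$. Since $D$ is odd, this order is not divisible by $2^n$. So the quotient is not a rational function of $e^{i2^n\omega}$.

(a) Take $n>l$ so large that $\theta_n$ is less than half the length of $E$. Let $\mathcal C$ be the operator of Lemma 6.1 for the single polynomial $P_n$. By (7), $\mathcal CF_b=\sum_{i<n}b_i\,\mathcal CP_i$. By (13), the trigonometric polynomials $\mathcal CP_i$, $i<n$, are linearly independent.

A linear functional on a finite-dimensional space of trigonometric polynomials can be represented by a smooth function supported in any given interval. Hence $b_l=\int g\,\mathcal CF_b$ for some smooth $g$ supported in the left half of $E$. Transposing $\mathcal C$ gives $g_l$.

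(b) Consider a relation
$$\sum_{i\le i'<n}a_{ii'}P_iP_{i'}+\sum_{i\le n}P_iP_nh_i=0,\qquad h_i\in\mathcal R_n .\tag{14}$$
We claim that there is an $n_0$, depending only on $N$, such that (14) forces $a_{ii'}=0$ whenever $i\le n-n_0$.

Lemma 6.2 applies to (14) with $\alpha=a_{00}$ and
$$B(2\omega)=\sum_{1\le i'<n}a_{0i'}P_{i'-1}(2\omega)+P_{n-1}(2\omega)\,h_0(\omega).$$
Here $\Gamma$ is an expression of the form (14), with $n-1$ in place of $n$ and coefficients $a_{i+1,i'+1}$.

Suppose that $\alpha\ne0$. Since $Q$ is non-constant and has no real zero, $p$ has a non-real zero $\omega_0$. Then $B(2\omega)=-\alpha/\{p(\omega)q(\omega)\}$ has a pole at $\omega_0$. So $h_0$ has a pole there, and hence at all $2^n$ points $\omega_0+k\theta_n$.

At each of these points, either $P_{n-1}(2\omega)$ vanishes or $B(2\omega)$ has a pole. In both cases the point is a zero of $qP_n$. But $p(2^i\omega)$ has no zero on the line $\operatorname{Im}\omega=\operatorname{Im}\omega_0$ once $i$ is large. The number of zeros of $qP_n$ on that line, modulo $2\pi$, is therefore bounded in $n$. This is a contradiction for $n\ge n_0$.

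Thus for $n\ge n_0$ we have $\alpha=0$ and $B=\Gamma=0$. By (13), all $a_{0i'}$ vanish. Repeating the argument with $\Gamma=0$ proves the claim.

Now let $l\le m$. Take $n>m+n_0$ so large that $(n+1)\theta_n$ is less than half the length of $E$. Let $\mathcal C$ be the operator for $P_0P_n,\dots,P_nP_n$. By (7),
$$\mathcal C(F_bF_d)=\mathcal C\Big(\sum_{i,i'<n}b_id_{i'}P_iP_{i'}\Big).$$
By Lemma 6.1(b) and the claim, the coefficient of $P_lP_m$ in the bracket is a well-defined linear functional of this trigonometric polynomial. That coefficient is $b_ld_m+b_md_l$ if $l<m$, and half of this if $l=m$. We conclude as in (a). ∎

**Lemma 6.5** *For every $M\ge1$ there is a real trigonometric polynomial $\chi$ with two properties.*

*(a) For every $l\ge0$, $\chi P_l-\delta_{lM}$ has no frequency of modulus less than $2^{M-1}$.*

*(b) All frequencies of $\chi P_{M+1}$ are odd multiples of $2^M$.*

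*Proof.* Put
$$P^\sharp(\omega)=\prod_{k=1}^{2^{M+1}-1}P_{M+1}(\omega+k\theta_{M+1}),$$
which is real and even. For $l>M$, the product $P^\sharp P_l$ has period $\theta_{M+1}$, so its frequencies lie in $2^{M+1}\mathbb Z$.

The polynomial $P^\sharp P_M=P^\sharp P_{M+1}/p(2^M\omega)$ has its frequencies in $2^M\mathbb Z$. Its degree is $a=\deg(P^\sharp P_{M+1})-D2^M$, an odd multiple of $2^M$. For $l<M$, the degree of $P^\sharp P_l$ is $a-D(2^M-2^l)\le a-2^{M-1}$.

Take $\chi=c\,P^\sharp(\omega)\cos a\omega$, with $c$ chosen so that $\int\chi P_M=1$. The three cases above give (a), and the first gives (b). ∎

### Proof of Theorem 4.2

The bound on $A^E_{jj}$ follows from $0\le\widehat\Psi_j\le2^jP_{j-1}$ and Lemma 6.3. For the lower bound, recall that $2^jS_j=\sum_{l<j}b_l$ and $\rho<1$. Young's convolution inequality gives $\sum\rho^j4^jS_j^2\le C\sum\rho^jb_j^2$. It is therefore enough to prove
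$$\sum_{j\ge0}\rho^jb_j^2\le C\int_EF_b^2 .\tag{15}$$

Call a sequence *negligible* if it is $O(2^{-rj})$ for every $r$. Multiplication by an exponential in $j$ preserves this property. We write $\varepsilon_j$ for negligible sequences which do not depend on $b$.

*Step 1: test functions.* Fix $M$ with $2^{M-1}>3D$, and take $\chi$ from Lemma 6.5. Fix a smooth non-zero $\zeta\ge0$ supported in $E$. For $j\ge M$ put $J=j-M$, and let $\zeta_J$ be the partial Fourier sum of $\zeta$ of degree $2^J$. Define
$$v_j=\chi(2^J\omega)\,P_J\,\sigma\,\zeta,\qquad v^0_j=\chi(2^J\omega)\,P_J\,\sigma\,\zeta_J .$$
Then $\|v_j-v_j^0\|_\infty$ is negligible. By Lemma 6.3, $\|v_j^0\|^2\le C\rho^j$.

The polynomial $P_J\sigma\zeta_J$ has degree at most $2D2^J$. By Lemma 6.5(a) with $l=0$, the frequencies of $v_j^0$ have modulus between $D2^J$ and $C2^J$.

For $l\ge J$ write $P_l=P_J(\omega)P_{l-J}(2^J\omega)$. Since $P_J^2\sigma\zeta_J$ has degree at most $3D2^J<2^{M-1}2^J$, Lemma 6.5(a) gives
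$$\int P_l\,v_j^0=\delta_{lj}\int P_J^2\,\sigma\zeta_J .\tag{16}$$
This also holds for $l<J$, because $P_lP_J\sigma\zeta_J$ then has degree at most $3D2^J$.

*Step 2: exact removal of the coarser scales.* Put $n=j+1$, and let $\mathcal A$ denote the average over all shifts by multiples of $\theta_n$. By Lemma 6.5(b), every frequency of $v_j^0P_n$ lies within $3D2^J<2^j$ of an odd multiple of $2^j$. Hence $\mathcal A(v_j^0P_n)=0$.

Dividing by the periodic factor in (10) gives $\mathcal A(v_j^0Q_n/\sigma)=0$. Consequently
$$\mathcal A(v_jQ_n/\sigma)=\mathcal A\big\{\chi(2^J\omega)P_JQ_n(\zeta-\zeta_J)\big\}$$
is uniformly negligible. For large $j$ we have $\mathcal A(\zeta Q_n)\ge\mathcal A\zeta\ge c>0$, and we may define
$$\tilde v_j=v_j-\sigma\zeta\,\frac{\mathcal A(v_jQ_n/\sigma)}{\mathcal A(\zeta Q_n)} .$$
This function is supported in $E$, the difference $\|\tilde v_j-v_j^0\|_\infty$ is negligible, and $\mathcal A(\tilde v_jQ_n/\sigma)=0$.

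For $l>j$, $P_l$ equals $Q_n/\sigma$ times a function of period $\theta_n$. So $\int P_l\tilde v_j=0$ for $l>j$. Together with (16), this gives
$$\Big|\int F_b\tilde v_j-b_j\int P_J^2\sigma\zeta\Big|\le\varepsilon_j\sum_{l\le j}|b_l| .$$
By Lemma 6.3, $\int P_J^2\sigma\zeta\asymp\rho^j$. The Cauchy–Schwarz inequality now yields
$$\rho^jb_j^2\le C\rho^{-j}\Big(\int F_b\tilde v_j\Big)^2+\varepsilon_j\sum_{l\le j}\rho^lb_l^2 .\tag{17}$$

*Step 3: summation.* Choose $j_0$ so large that (17) holds for $j\ge j_0$, with $\sum_{j\ge j_0}\varepsilon_j\le1/2$.

The integrals $\int F_b\tilde v_j$ and $\int F_b1_Ev_j^0$ differ by a negligible multiple of $\|F_b1_E\|$. Each frequency occurs in boundedly many of the $v_j^0$. By Cauchy–Schwarz and Parseval's identity,
$$\sum_{j\ge j_0}\rho^{-j}\Big(\int F_b\tilde v_j\Big)^2\le C\int_EF_b^2 .$$
Summing (17) over $j_0\le j\le j_1$ gives
$$\sum_{j\le j_1}\rho^jb_j^2\le C\int_EF_b^2+2\sum_{j<j_0}\rho^jb_j^2 .$$
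By Lemma 6.4(a), the last sum is at most $C\int_EF_b^2$. Letting $j_1\to\infty$ proves (15). ∎

### Proof of Theorem 5.1

Put $\bar S=n^{-1}\sum_{t\in\mathcal T}S(t/T)$. For $S\in\mathcal S(K)$,
$$2^j|\bar S_j-S_j(z)|\le Kn/T,\qquad \|f_{\bar S}-f_{S(z)}\|_\infty\le Kn/T .\tag{18}$$

**Lemma 6.6** *For $S\in\mathcal S(K)$ and every real $g\in L^2$,*
$$\mathbb E\Big\{\int(I_{z,n}-\eta f_{\bar S})\,g\Big\}^2\le C\|g\|^2/n ,$$
*where $C$ depends only on $N$, $K$ and $\gamma$.*

*Proof.* We begin with the variance. Since $S_j\le K2^{-j}$, the covariance operator of $X$ is at most $K$ times that of unit white noise. The covariance operator of $Y$ therefore has norm at most $K\|\eta\|_\infty$.

The statistic $\int I_{z,n}g$ is a quadratic form in $(Y_t)_{t\in\mathcal T}$ with entries $n^{-1}\int g(\omega)\cos\omega(s-t)$. The squared Hilbert–Schmidt norm of this matrix is at most $\|g\|^2/n$. By Gaussianity, the variance is at most $C\|g\|^2/n$.

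For the bias it suffices to show that $\|\mathbb EI_{z,n}-\eta f_{\bar S}\|^2\le C/n$. Let $c(z,\tau)$ and $c_Y(z,\tau)$ be the Fourier coefficients of $f_{S(z)}$ and $\eta f_{S(z)}$. We have $|\Psi_j|\le1$, and $\Psi_j(\tau)=0$ for $|\tau|\ge D2^j$. So $|c(z,\tau)|\le C/(1+|\tau|)$. The same bound holds for $c_Y$, by (5) and
$$1+|\tau|\le(1+|\tau+u-u'|)(1+|u|)(1+|u'|).\tag{19}$$

Next, $|S_j(k/T)-S_j(t/T)|\le K2^{-j}(|k-t|/T)^{3/4}$. Inserting this in (2), with $\tau'=\tau+u-u'$, gives
$$\big|\operatorname{cov}(X_{t-u},X_{t+\tau-u'})-c(t/T,\tau')\big|\le K\sum_{j:\,D2^j>|\tau'|}2^{-j}\Big(\frac{D2^j+|u|}{T}\Big)^{3/4}\le\frac{C(1+|u|)^{3/4}}{T^{3/4}(1+|\tau'|)^{1/4}} .$$
By (5) and (19),
$$|\operatorname{cov}(Y_t,Y_{t+\tau})-c_Y(t/T,\tau)|\le CT^{-3/4}(1+|\tau|)^{-1/4}.$$

At lag $\tau$, the periodogram omits $\min(n,|\tau|)$ of the $n$ values of $t$. The corresponding Fourier coefficient of $\mathbb EI_{z,n}-\eta f_{\bar S}$ is thus bounded by
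$$\frac{C\,1_{\{|\tau|<n\}}}{T^{3/4}(1+|\tau|)^{1/4}}+\frac{C\min(1,|\tau|/n)}{1+|\tau|}.$$
The squares of these bounds sum to at most $C(T^{-3/2}n^{1/2}+n^{-1})\le C/n$. ∎

*Part (a).* If $2^{\beta j}>T$, use the estimator zero. Otherwise the $n$ in (6) is at most $T$. A band on which $\eta>0$ exists because $\eta$ is continuous, even and non-zero. Apply Lemma 6.6 with $g=\kappa_j/\eta$ on $E$ and $g=0$ elsewhere. By Corollary 4.3 and (18), the risk is at most
$$C\,(2^{\beta j}/n+n^2/T^2)\le C\,r_{j,T}.$$

*Part (b).* Put $h=r_{j,T}^{1/2}$, so that $h\le1$ and $hT\ge1$. We compare two members of $\mathcal S(K)$. The first is white noise, $S_l\equiv2^{-l}$. The second differs from it only at scale $j$, where
$$2^jS_j(x)=1+(h-|x-z|)_+ .$$
The covariance operators of $X$ are $\mathrm{Id}$ and $\mathrm{Id}+\Delta$, where
$$\Delta=2^{-j}\sum_k\delta_k\,\psi_j(\cdot-k)\otimes\psi_j(\cdot-k)\ge0,\qquad \delta_k=(h-|k/T-z|)_+ .$$

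Suppose that $\eta=0$ for $|\omega|\le\epsilon$. Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto the frequencies $|\omega|\ge\epsilon$. The observations are the inner products of $X$ with the vectors $\gamma_{t-\cdot}$, which lie in the range of $\Pi$. In an orthonormal basis of their span, the two laws are $N(0,\mathrm{Id})$ and $N(0,\mathrm{Id}+\Delta')$, where $\Delta'$ is a compression of $\Pi\Delta\Pi$.

For $x\ge0$ we have $x-\log(1+x)\le x^2/2$. The Kullback–Leibler divergence of the second law from the first is therefore at most $\frac14\|\Pi\Delta\Pi\|_{HS}^2$. By Theorem 4.2,
$$\begin{aligned}\|\Pi\Delta\Pi\|_{HS}^2&=4^{-j}\sum_{k,k'}\delta_k\delta_{k'}\big\langle\Pi\psi_j(\cdot-k),\psi_j(\cdot-k')\big\rangle^2\\ &\le4^{-j}\sum_k\delta_k^2\int_{|\omega|\ge\epsilon}\widehat\Psi_j^2\ \le\ C\,h^3T\,2^{-\beta j}\ \le\ C .\end{aligned}$$

If two parameter values differ by $h$ and the divergence is at most $C$, every estimator has squared error at least $h^2e^{-C}/16$ at one of them ([9], Theorem 2.2). This proves (b). ∎

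### Proof of Theorem 5.2

Write $f_i=f_{S(z_i)}$, and put
$$\Lambda(x,y)=\|\sigma\eta\,(f_1f_y-f_xf_2)\|_{-1},\qquad e_T=\sum_{i=1}^2\|I_{z_i,n}-\eta f_i\|_{-1}.$$
Apply Lemma 6.6 with $g=\cos\tau\omega$ for each $\tau$, and use (18). This gives $\mathbb Ee_T^2=O(T^{-2/3})$.

By (1) and (11), the functions $\sigma f_x$ and $\sigma f_y$ are bounded in $C^1$, uniformly over $\Theta$. They also depend continuously on $(x,y)$ in the product topology, in which $\Theta$ is compact. Multiplication by a $C^1$ function is bounded on the Sobolev space $H^1$, and by duality for the norm $\|\cdot\|_{-1}$.

Hence $\Lambda$ and $\widehat\Lambda$ are continuous on $\Theta$, and $\sup_\Theta|\widehat\Lambda-\Lambda|\le Ce_T$. The true pair belongs to $\Theta$ and $\Lambda$ vanishes there, so
$$\Lambda(\widehat x,\widehat y)\le2Ce_T .\tag{20}$$

By Theorem 3.1(b) and the normalization, the true pair is the only zero of $\Lambda$ in $\Theta$. Compactness and (20) give convergence in probability of each coordinate. The coordinates are bounded, so they converge in mean square. This proves the case $N=1$.

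Now let $N\ge2$. Choose a band on which $\eta>0$, and take $g_{lm}$ from Lemma 6.4(b). By (5), $\eta\in C^1$, and so $g_{lm}/(\sigma\eta)\in H^1$. Let $b,d,b',d'$ correspond to $S(z_1),S(z_2),\widehat x,\widehat y$, and define $t_{lm}$ by (8). Then
$$|t_{lm}|=\Big|\int(f_1f_{\widehat y}-f_{\widehat x}f_2)\,g_{lm}\Big|\le\Big\|\frac{g_{lm}}{\sigma\eta}\Big\|_{H^1}\Lambda(\widehat x,\widehat y)\le C_{lm}\,e_T .$$

Fix $L\ge\max(j,j_*)$ so large that the first $L$ coordinates of $S(z_1)$ and $S(z_2)$ form independent vectors. For fixed $b,d$, the array $(t_{lm})_{l,m<L}$ is a linear function of $(\widehat x_i,\widehat y_i)_{i\le L}$. By the argument following (9), its kernel is the line through the true pair.

This linear map is therefore injective on the hyperplane $x_{j_*}=0$, which contains the estimation error. The space is finite-dimensional, so
$$|\widehat x_j-S_j(z_1)|+|\widehat y_j-S_j(z_2)|\le C\max_{l,m<L}|t_{lm}|\le Ce_T .$$
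Squaring and taking expectations completes the proof. ∎
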